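# Strong-signal limits of active set algorithms for $L_0$-regularized sparse multiplicative models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that strong signals defeat active set algorithms for the least product relative error (LPRE) loss, even with independent standard Gaussian predictors. Log errors are sub-Gaussian and may vanish. First, we find a sharp threshold for the variable sorted active set (VSAS) algorithm started at zero. Let the model size be fixed, let there be $q\ge2$ nonzero coefficients of comparable size, let $p$ be a power of $n$, and let $\|\beta^*\|_2^2\sim c\log n$ with $c>0$. With probability tending to one, VSAS selects every true variable if $c<8$ and stops with none if $c>8$. Second, we prove a lower bound for all methods that admit variables by their gradient or Newton scores at $T$-sparse iterates. Take $q\to\infty$ coefficients of equal, superpolynomially large size, with $q=p^{o(1)}$ and $q\le T=O(q)$. For fixed $\alpha\in(0,1)$ and $T\log p\le n\le p^{(1-\alpha)q/T}$, any such method needs a number of steps that is a positive power of $p$ to find one true variable. The exponent $q/T$ is best possible. The global sparse minimizer of the same loss needs only $O(q\log p)$ observations.

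**KEYWORDS** Multiplicative models; least product relative error; active set algorithms; phase transition; lower bounds

## 1. Introduction

A standard model for a positive response is

$$y_i=\exp(X_i^\top\beta^*)\,\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\varepsilon_i>0$ and $\beta^*\in\mathbb R^p$ has support $A^*$ of size $q$. Up to an additive constant, the LPRE loss of K. Chen et al. (2016) is

$$L(b)=\frac2n\sum_{i=1}^n\cosh r_i(b),\qquad r_i(b)=\log y_i-X_i^\top b.\tag{2}$$

Hao et al. (2016) and Y. Chen et al. (2024) studied penalized versions of (2). Ming, Yang and Xia (2025) used an $L_0$ penalty and proposed the VSAS algorithm. Under a two-sided curvature condition, they obtain an $L_\infty$ error bound and recovery of $A^*$ for all signals above a detectable level. We ask how far these conclusions extend to Gaussian predictors. The answer involves an *upper* limit on the signal.

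VSAS belongs to a family that includes hard thresholding methods (Yuan et al., 2013; Jain et al., 2014), the primal-dual active set method (Wen et al., 2020), GSDAR (Huang et al., 2022) and splicing (Zhu et al., 2023). The closest lower bound we know is that of Axiotis and Sviridenko (2021, Section 5), building on Foster et al. (2015). They give a least squares instance on which gradient-based selection never reaches a true variable. Zhang et al. (2015) and Kelner et al. (2022) also construct designs that defeat local descent or greedy methods. Lin et al. (2026) prove a conditional worst-case barrier in terms of the restricted condition number.

These results use specially built designs. Under Gaussian designs, Roy et al. (2022) show that unequal coefficients defeat marginal screening in the linear model, and Lerasle and Roche (2026) study the role of signal strength for the Poisson maximum likelihood estimator. Our bounds are unconditional, concern iterative methods, and hold for independent Gaussian predictors with equal coefficients.

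Our starting point is the known fact that a sum of $n$ independent terms $\exp(BG_i)$, with $G_i$ standard normal, is dominated by its largest terms once $B$ passes $\sqrt{2\log n}$. This is the freezing of the random energy model (Derrida, 1981; Ben Arous et al., 2005). Neither of our thresholds is the freezing point. Our contributions are as follows.

(i) For fixed model size, comparable coefficients and $\|\beta^*\|_2$ of order $\sqrt{\log n}$, we locate the exact point at which VSAS passes from full recovery to complete failure. For $q\ge2$ and $p$ a power of $n$, it is $\sqrt{8\log n}$, twice the freezing point.

(ii) For coefficients of equal size with $\|\beta^*\|_2$ above every power of $\log p$, we bound from below the sample size of every score-driven method of width $p^{o(1)}$. The bound allows arbitrary step sizes, refitting rules and deletion rules.

(iii) We show that VSAS is inconsistent, with fixed coefficients and fixed dimension, on a correlated design used in the simulations of Ming et al. (2025).

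Section 2 describes the algorithms, Section 3 states the results, Section 4 gives the example, and Section 5 concludes. The proofs for Section 3 are in the Appendix.

## 2. Methodology

Let $\mathbb X$ be the design matrix, with rows $X_i^\top$ and columns $X^j$. Variables in $A^*$ are *true* and the others are *null*. Put

$$B=\|\beta^*\|_2,\qquad G=\mathbb X\beta^*/B,\qquad e_i=\log\varepsilon_i,\qquad Z_i=\log y_i=BG_i+e_i.$$

At a point $b$, define

$$w_i=\frac{\cosh r_i(b)}{\sum_l\cosh r_l(b)},\qquad t_i=\tanh r_i(b),\qquad \langle u,v\rangle_w=\sum_iw_iu_iv_i.$$

Let $g_j=\partial_j^2L$ and $d_j=-\partial_jL/g_j$. Then $-\partial_jL=L\langle t,X^j\rangle_w$ and $g_j=L\|X^j\|_w^2$.

The *gradient score* of a column $x$ is $|\langle t,x\rangle_w|$, and its *Newton score* is $|\langle t,x\rangle_w|/\|x\|_w$. The latter satisfies

$$\frac{\langle t,x\rangle_w^2}{\|x\|_w^2}=\|t\|_w^2-D(x),\qquad D(x)=\min_{\gamma\in\mathbb R}\|t-\gamma x\|_w^2.\tag{3}$$

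In particular,

$$\sqrt{g_j}\,|d_j|\le\sqrt L.\tag{4}$$

**Algorithm 1 (VSAS; Ming et al., 2025).** Fix a model size $T$ and $\tau\in(0,1]$, and set $\beta^{(0)}=0$. For $k=0,1,\dots$:

1. Evaluate $g$ and $d$ at $\beta^{(k)}$. Let $A^{(k)}$ index the $T$ largest values of the criterion $\sqrt{g_j}\,|\beta_j^{(k)}+\tau d_j|$.
2. If $k\ge1$ and $A^{(k)}=A^{(k-1)}$, return $\hat\beta=\beta^{(k)}$.
3. Let $\beta^{(k+1)}$ minimize $L$ over vectors supported on $A^{(k)}$.

By (3), $A^{(0)}$ consists of the $T$ columns with the smallest $D$ at $b=0$. Rescaling columns does not change the active sets.

**Definition 2.1.** A *score-driven method of width $T$* is given $y$ and an independent random seed. Initially no variable is revealed. In each *query*, the method chooses one of the two scores and a vector $b$ supported on at most $T$ revealed variables. The unrevealed variable with the largest score at $b$ is then revealed, together with its column. Ties are broken by index. Each query may be any measurable function of what the method has seen.

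**Remark 2.1.** An iteration of VSAS can be carried out with $T$ queries at $\beta^{(k)}$. The definition also covers matching pursuit and the hard thresholding, active set and splicing methods cited above, when they are applied to (2), start from zero and keep at most $T$ variables. Computation on revealed columns is unrestricted.

## 3. Theoretical properties

"With high probability" means with probability tending to one. We use the following conditions.

**(A1)** The entries of $\mathbb X$ are independent $N(0,1)$. The $e_i$ are independent of $\mathbb X$ and i.i.d. from a fixed sub-Gaussian law, which may be degenerate.

**(A2)** The integers $1\le q\le T$ are fixed, and $\min_{j\in A^*}|\beta_j^*|\ge u_0B$ for a fixed $u_0>0$. As $n\to\infty$,

$$\frac{\log\log p}{\log\log n}\to\kappa\in(0,\infty),\qquad \frac{B}{\sqrt{2\log n}}\to a\in(0,\infty).$$

**(A3)** The nonzero coefficients have equal modulus. As $p\to\infty$,

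$$2\le q\le T=p^{o(1)},\qquad T\log p\le n\le p^{O(1)},\qquad \frac{\log B}{\log\log p}\to\infty.$$

**Remark 3.1.** The error assumption in (A1) is weaker than condition (C2) of Ming et al. (2025). Their condition (C1), read literally, bounds $g_j(b)$ uniformly in $b$. This is impossible for a nonzero column, because $g_j\to\infty$ along the $j$th axis. Our results therefore do not contradict their theorems. They show how far the conclusions can hold when (C1) is replaced by a Gaussian design.

The first result shows that strong signals cause no statistical difficulty.

**Lemma 3.1.** *Assume (A1), $p\to\infty$, $q\le T$ and $n\ge C_0T\log p$, where $C_0$ is a large universal constant. Put $s_0^2=E(\varepsilon_1+\varepsilon_1^{-1})-2$. With high probability, every $T$-sparse $b$ with $L(b)\le L(\beta^*)$ satisfies $\|b-\beta^*\|_2\le4s_0$. In particular, if $\min_{j\in A^*}|\beta_j^*|>4s_0$, the minimizer of $L$ over $q$-sparse vectors has support $A^*$ with high probability.*

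**Theorem 3.2.** *Assume (A1) and (A2). Let $\nu=1$ if $q\ge2$ and $\nu=2$ if $q=1$. Put $a^*=1+\nu/\kappa$. For every $\tau\in(0,1]$, the following hold with high probability.*

(i) *If $a<a^*$, then $A^*\subseteq A^{(k)}$ for all $k\ge0$. When $T=q$, VSAS returns the oracle LPRE estimator.*

(ii) *If $a>a^*$, then $A^{(1)}=A^{(0)}$ and $A^{(0)}\cap A^*=\emptyset$. Thus VSAS stops with no true variable, and $\|\hat\beta-\beta^*\|_\infty\ge\|\beta^*\|_\infty\to\infty$.*

**Remark 3.2.** If $p=n^\gamma$ for any fixed $\gamma>0$, the threshold is $B=\sqrt{8\log n}$ for $q\ge2$ and $B=\sqrt{18\log n}$ for $q=1$. It comes from a competition in (3). For $a>1$, a true column has $D$ of order $(\log n)^{-\nu}$, while the best null column has $D=(\log p)^{1-a+o(1)}$. When the null columns win, all their refitted coefficients diverge, and (4) prevents their removal.

A different step size or exchange rule might escape this particular trap. For stronger signals, the next theorem rules out all such repairs.

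**Theorem 3.3.** *Assume (A1) and (A3), and fix $\alpha\in(0,1)$.*

(i) *Suppose that $q\to\infty$ and*

$$\log\frac nT\le(1-\alpha)\,\frac qT\,\frac{\log p\,\log B}{\log p+\log B}.\tag{5}$$

*For every score-driven method of width $T$, with high probability none of the first $p^{\alpha^4/16}$ queries reveals a true variable.*

(ii) *Suppose that $T\log\log p=o(\log\min\{B,p\})$. For every score-driven method of width $T$ that uses only the Newton score, with high probability none of the first $p^{(1-\alpha)/2}$ queries reveals a true variable. Condition (5) is not needed.*

(iii) *Suppose that $T=O(q)$ and $n\ge p^{(1+\alpha)q/T}$. Some score-driven method of width $T$ reveals a true variable within $T+1$ queries with high probability.*

**Remark 3.3.** Three cases within (A3) show the size of the gap with Lemma 3.1.

- Let $\log B/\log p\to\infty$, $q\to\infty$ and $T=O(q)$. Parts (i) and (iii) give the threshold $n=p^{(1+o(1))q/T}$ for finding one true variable in $p^{o(1)}$ queries. At the correct model size $T=q$, this is $p^{1+o(1)}$.
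- Let the coefficients have a fixed modulus above $4s_0$, with $T=q$ and $\log q/\log\log p\to\infty$. Part (i) applies up to $n=q^{3/2-\alpha/2}$. The global minimizer needs only $q^{1+o(1)}$ observations.
- For fixed $T$, part (ii) applies at every polynomial sample size, including $n\gg p$.

## 4. An example with correlated predictors

With correlated predictors, a fixed signal can already be too strong. The following design is Case (i) in Section 4.3 of Ming et al. (2025).

**Example 4.1.** Fix $p\ge3$. Let the $X_i$ be i.i.d. $N(0,\Sigma)$ with $\Sigma_{jk}=2^{-|j-k|}$, and let the errors be as in (A1). Take $\beta^*=(5,0,2,0,\dots,0)^\top$ and $T=2$. For every $\tau\in(0,1]$, the output of VSAS converges in probability to $(5,1,0,\dots,0)^\top$.

To see this, put $\Delta=\beta^*-b$ and $h=\Sigma\Delta$. By the uniform law of large numbers, $L$ and its first two derivatives converge locally uniformly to those of the strictly convex function

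$$\bar L(b)=E(\varepsilon_1+\varepsilon_1^{-1})\exp(\Delta^\top\Sigma\Delta/2).$$

Here $-\partial_j\bar L=\bar Lh_j$ and $\partial_j^2\bar L=\bar L(1+h_j^2)$.

At $b=0$, the limiting Newton score $|h_j|/\sqrt{1+h_j^2}$ increases with $|h_j|$, and $h=(5.5,3.5,3.25,1.625,\dots)^\top$. So $A^{(0)}=\{1,2\}$ with high probability.

At $b=(5,1,0,\dots,0)^\top$ we have $h=(0,0,1.5,0.75,\dots)^\top$. This point therefore minimizes $\bar L$ on $\{1,2\}$, and by convexity it is the limit of $\beta^{(1)}$. After division by $\sqrt{\bar L}$, the criteria there are $5$ and $1$ for the active variables and at most $3/\sqrt{13}<1$ for the others. Hence VSAS stops. ∎

## 5. Conclusion

Recovery guarantees for VSAS under Gaussian designs must restrict the signal from above. Theorem 3.2 gives the exact restriction under (A2), and Theorem 3.3 extends the obstruction to all score-driven methods under (A3). The results are asymptotic, and some quantities in the proof of Theorem 3.2 diverge very slowly.

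We have not treated signals that are much larger than $\sqrt{\log n}$ but only polylogarithmic in $p$. The lower bounds do not cover model sizes above $T$, which the adaptive version of VSAS may reach. Nor do they cover initialization by another criterion, such as least squares on $\log y$.

## Appendix

The positive constants $c,C$ may change from line to line. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $|x|_{(k)}$ for the $k$th largest modulus among the entries of $x$. We use four standard facts.

**(F1)** For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+h$ of $\sqrt k$, with probability at least $1-2e^{-h^2/2}$ (Davidson & Szarek, 2001).

**(F2)** For $0<h\le1$, the unit sphere of $\mathbb R^k$ has an $h$-net of size at most $(3/h)^k$ (Vershynin, 2018).

**(F3)** The squared cosine between a fixed nonzero vector and a standard Gaussian vector in $\mathbb R^k$ exceeds $1/2$ with probability at most $2e^{-k/4}$ (Ball, 1997).

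**(F4)** We have $h\le\phi(h)/\bar\Phi(h)\le h+1$ for $h\ge0$, and $-1\le(\log\bar\Phi)''\le0$.

We also use two consequences of (3). First, for $0<\delta\le\|t\|_w^2$,

$$\{D<\delta\}=\mathcal C_\delta\cup(-\mathcal C_\delta),\qquad \mathcal C_\delta=\{x:\|t-\gamma x\|_w^2<\delta\text{ for some }\gamma>0\}.\tag{6}$$

The set $\mathcal C_\delta$ is a convex cone, since it is generated by a ball. Second, keeping only two rows $i,l$ gives

$$D(x)\ge\min(w_i,w_l)\,\frac{(t_ix_l-t_lx_i)^2}{x_i^2+x_l^2}.\tag{7}$$

### A.1 Proof of Lemma 3.1

By (F1) and a union bound, with high probability $\|\mathbb Xv\|_2\ge\frac23\sqrt n\|v\|_2$ for all $2T$-sparse $v$. Put $s_n^2=L(\beta^*)-2$. Since $2\cosh r-2\ge r^2$, both $\|r(b)\|_2$ and $\|e\|_2$ are at most $\sqrt n\,s_n$. Hence $\|b-\beta^*\|_2\le3s_n$. Finally, $s_n\to s_0$ in probability, and $s_n=0$ almost surely if $s_0=0$. ∎

### A.2 Proof of Theorem 3.2

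In this subsection $w,t,D$ are evaluated at $b=0$. Put $m=\log p$ and $S=\sum_i\cosh Z_i$. Let $z_n$ solve $2n\bar\Phi(z_n)=1$, and put $a_n=B\bar\Phi(z_n)/\phi(z_n)$. Then $z_n\sim\sqrt{2\log n}$ and $a_n\to a$.

**Lemma A.1.** *For every $\epsilon>0$ there are $c,C$ such that, for large $n$, with probability at least $1-\epsilon$,*

$$\cosh|Z|_{(k)}\le Ce^{Bz_n}k^{-a_n}\quad(k\le n),\qquad \cosh|Z|_{(k)}\ge ce^{Bz_n}k^{-a_n}\quad(k\le m^{T+2}).$$

**Proof.** Let $F(s)=nP(|Z_1|>Bz_n-s)$. By (F4), for all real $h$,

$$e^{hB/a_n-h^2/2}\le2n\bar\Phi(z_n-h)\le e^{hB/a_n}.$$

Thus $F(s)\le e^{s/a_n}Ee^{|e_1|/a_n}\le Ce^{s/a_n}$ for all $s$. Restricting to $|e_1|\le C$ gives $F(s)\ge ce^{s/a_n}$ for $0\le s\le B$.

Put $s_k=Bz_n-|Z|_{(k)}$. The numbers $F(s_k)/n$ are uniform order statistics. Represent them as normalized partial sums of exponential variables. The strong law then gives an $M$ such that, with probability at least $1-\epsilon$, $k/M\le F(s_k)\le Mk$ for all $k$.

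It follows that $s_k\ge a_n\log k-C$ for all $k$. Since $\log m=o(B)$ and $F$ is increasing, also $s_k\le a_n\log k+C$ for $k\le m^{T+2}$. ∎

**Lemma A.2.** *We have $\|t\|_w\to1$ in probability. Let $j\in A^*$. If $a\le1$, then $D(X^j)=O_P((\log n)^{-1/2})$. If $a>1$, then $(\log n)^\nu D(X^j)$ and its reciprocal are both $O_P(1)$.*

**Proof.** Put $z=\min(B,z_n)\asymp\sqrt{\log n}$, $V=n\phi(z)e^{Bz}$ and $\sigma_i=\operatorname{sgn}G_i$. Let $M$ be a large constant.

The number of rows with $|G_i|\ge z-M/z$ and $|e_i|\le C$ is binomial, with mean at least $e^{M/2}n\bar\Phi(z)\ge e^{M/2}/2$. By Chebyshev's inequality, it is at least $n\bar\Phi(z)$ except with probability $O(e^{-M/2})$. Therefore $1/S=O_P(z/V)$.

Next, $\cosh(Z_i)(t_i-\sigma_i)^2\le2e^{-\sigma_iZ_i}\le2e^{|e_i|}$ and $V\ge cne^{z^2/2}$. Hence

$$\|t-\sigma\|_w^2=O_P(n/S)=O_P(n^{-c}).\tag{8}$$

This proves the first claim.

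Except with probability $e^{-M}$, all $|G_i|$ are at most $z_n+M/z_n$. Moreover,

$$E\sum_i\cosh(Z_i)(|G_i|-z)^2\,\mathbb I\{|G_i|\le z_n+M/z_n\}\le CV\int_{-\infty}^{z_n-z+M/z_n}h^2e^{(B-z)h-h^2/2}\,dh.$$

The integral is $O(1)$: either $B=z$, or $z=z_n$ and $(B-z)h\le CM$ on its range. If $a>1$, then $B-z\ge cz$ and the integral is $O(z^{-3})$. So $\|G/z-\sigma\|_w^2$ is always $O_P(z^{-1})$, and it is $O_P(z^{-4})$ when $a>1$.

Write $X^j=uG+\sqrt{1-u^2}\,\xi$, where $u=\beta_j^*/B$ and $\xi$ is standard Gaussian and independent of $(G,e)$. Taking $\gamma=1/(uz)$ in (3) gives

$$D(X^j)\le2\|t-G/z\|_w^2+O_P\big((1-u^2)z^{-2}\big).$$

With (8), this proves the upper bounds, since $u^2=1$ when $q=1$.

For the lower bound let $a>1$, and let $i,l$ index the two largest entries of $|G|$. By the classical limit for normal extremes, $z_n(|G_i|-z_n)$ and $z_n(|G_l|-z_n)$ converge jointly to two finite, almost surely distinct variables. Lemma A.1 gives $S=O_P(e^{Bz_n})$, so $1/w_i$ and $1/w_l$ are $O_P(1)$. By (8), $t_i-\sigma_i$ and $t_l-\sigma_l$ are $O_P(n^{-c})$.

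Now apply (7), whose denominator is $O_P(z^2)$. If $q\ge2$, then given $(G,e)$ the variable $t_iX_{lj}-t_lX_{ij}$ is normal with variance at least $u_0^2(t_i^2+t_l^2)$. Its reciprocal is therefore $O_P(1)$. If $q=1$, its modulus is $\big||G_i|-|G_l|\big|+O_P(n^{-c})$, whose reciprocal is $O_P(z)$. In both cases $1/D(X^j)=O_P(z^{2\nu})$. ∎

From now on we condition on the true columns and the errors. We reorder the rows and change the signs of pairs $(X_i,Z_i)$ so that $Z_1\ge\dots\ge Z_n\ge0$. This leaves $L$ unchanged, and the null columns remain independent standard Gaussian vectors.

**Proof of part (i).** Put $N=\lceil8m\rceil$ and $\omega_k=w_kt_k^2$, a nonincreasing sequence. Split the rows into consecutive blocks of size $N$, discarding any remainder.

For a null column $x$, call a block bad if the restrictions of $t$ and $x$ to it have squared cosine above $1/2$. By (F3), this has probability at most $2p^{-2}$. If block $l$ is not bad, it contributes at least $N\omega_{lN}/2$ to $\|t-\gamma x\|_w^2$ for every $\gamma$. By Markov's inequality, the bad blocks carry more than half of $\sum_l\omega_{lN}$ with probability at most $4p^{-2}$. So with high probability every null column satisfies

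$$D(x)\ge\frac N4\sum_l\omega_{lN}\ge\frac14\max\Big\{N\omega_N,\ \sum_{k\ge N}\omega_k\Big\}.$$

Lemma A.1 gives $t_N\to1$ and $\sum_{k<N}\omega_k\le N^{(a-1)_++o_P(1)}N\omega_N$. Since $\sum_k\omega_k\to1$, all null columns satisfy

$$D(x)\ge(\log n)^{-\kappa(a-1)_+-o_P(1)}.$$

For $a<a^*$, Lemma A.2 shows that every true column has smaller $D$. Thus $A^*\subseteq A^{(0)}$.

Suppose that $A^*\subseteq A^{(k)}$. Then $L(\beta^{(k+1)})\le L(\beta^*)=O_P(1)$. On the event of Lemma 3.1, $|\beta_j^{(k+1)}|\ge u_0B-4s_0\to\infty$ for $j\in A^*$. With high probability, also $g_j\ge2\|X^j\|_2^2/n\ge1$ for these $j$. By (4), every true variable outranks every variable outside $A^{(k)}$, so $A^*\subseteq A^{(k+1)}$. The events used do not depend on $k$. ∎

**Proof of part (ii).** By Lemmas A.1 and A.2, outside an event of arbitrarily small probability the conditioned data satisfy

$$w_k\le Ck^{-a_n}\quad(k\le n),\qquad w_k\ge ck^{-a_n},\ \ 1-t_k\le1/n\quad(k\le m^{T+2}),$$

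and $D(X^j)\ge c(\log n)^{-\nu}$ for $j\in A^*$. The bound on $t_k$ uses $1-t_k\le1/\cosh Z_k$ and $Bz_n\sim2a\log n$. Fix such data. All probabilities below refer to the null columns.

*Step 1: the first active set is null.* For $N\le m$, consider the event

$$|x_k-t_k|\le(k/N)^{a_n/2}\quad(k\le N),\qquad \sum_{k>N}w_k(x_k-t_k)^2\le4\sum_{k>N}w_k.$$

On it, $D(x)\le CN^{1-a_n}$. By independence, Markov's inequality and $N!\ge(N/\mathrm e)^N$, its probability is at least

$$\frac12\prod_{k\le N}2\phi(2)(k/N)^{a_n/2}\ge e^{-CN}.$$

Take $N=\lfloor cm\rfloor$ with $c$ small. Then $P(D(x)\le\delta_0)\ge p^{-1/2}$ for some $\delta_0=Cm^{1-a_n}$. Since $a>a^*$, we have $\delta_0=o((\log n)^{-\nu})$.

Let $A$ index the $T$ null columns with the smallest $D$, and let $\delta$ be the next smallest null value. With high probability $\delta\le\delta_0$, and then $A^{(0)}=A$.

*Step 2: the selected columns are nearly constant on the first rows.* Choose $N'=\lfloor c'm\rfloor$ with $c'$ so small that $\delta_0\le N'w_{N'}/32$. This is possible because $a>1$. If $\|t-\gamma x\|_w^2\le\delta_0$, at most $16\delta_0/w_{N'}\le N'/2$ indices $k\le N'$ have $|t_k-\gamma x_k|>1/4$. The others have $|\gamma x_k|\in[1/2,2]$.

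The probability that some null column has at least $N'/2$ of its first $N'$ moduli outside $[\rho,1/\rho]$ is at most

$$p\,2^{N'}P\big(|N(0,1)|\notin[\rho,1/\rho]\big)^{N'/2}.$$

This tends to zero for a small fixed $\rho$. So with high probability the minimizing $\gamma$ of each selected column has modulus in $[\rho/2,2/\rho]$.

Put $\zeta=(a-1)/(4a)$ and $J=\lceil m^\zeta\rceil$. For $k\le J$ we obtain $|x_k-1/\gamma|\le C(\sqrt{\delta_0/w_k}+1/n)=o(m^{-\zeta})$. Thus, with high probability,

$$\delta\le\delta_0,\qquad c\le|X_{1j}|\le C,\qquad |X_{kj}-X_{1j}|\le m^{-\zeta}\quad(j\in A,\ k\le J).\tag{9}$$

*Step 3: the other rows keep Gaussian tails.* Given $A$ and $\delta$, the selected columns are independent Gaussian vectors conditioned on $\{D<\delta\}$. Let $\mathcal H$ be generated by $A$, $\delta$ and the first $J$ entries of these columns. The event (9) belongs to $\mathcal H$, and on it $\delta<w_1t_1^2/4$.

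Hence $\|t-\gamma x\|_w^2<\delta$ forces $\gamma x_1>t_1/2$. The sign of $x_1$ therefore determines which cone in (6) contains $x$. Given all other entries, $x_k$ with $k>J$ is thus standard normal restricted to an interval. Replacing $x_k$ by $t_k/\gamma$ keeps $x$ in the cone, so this interval contains a point of modulus at most $2|x_1|$.

For $h\ge0$, a standard normal variable restricted to an interval that meets $(-\infty,h]$ exceeds $h+s$ with probability at most $e^{-s^2/2}$. To see this, translate the part of the interval above $h+s$ down by $s$. By symmetry, on (9),

$$P\big(|X_{kj}|>C+s\mid\mathcal H,\ (X^l)_{l\in A\setminus\{j\}}\big)\le2e^{-s^2/2}\qquad(j\in A,\ k>J,\ s\ge0).\tag{10}$$

In particular, with high probability $|X_{kj}|\le3\sqrt{\log k}$ for all $j\in A$ and $k>J$.

*Step 4: a shrinking inequality.* Put $\lambda=\sqrt{\log m}$. For $b$ supported on $A$, write

$$\ell(b)=\frac{L(b)}{L(0)}=\sum_kw_k\big\{e^{-X_k^\top b}+(1-t_k)\sinh(X_k^\top b)\big\}=H(b)+R(b).$$

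Here $H$ sums over $k\le J$ and $R$ over $k>J$. The $k$th term lies between $\frac12w_ke^{-X_k^\top b}$ and $w_ke^{|X_k^\top b|}$.

With high probability, for every set of $T$ null columns and every choice of signs $\sigma_j$, some row $k\le m^{T+2}$ has $\sigma_jX_{kj}\ge\lambda$ in all these columns. Indeed $\bar\Phi(\lambda)\ge1/m$, so the failure probability is at most $(2p)^Te^{1-m^2}$. Choosing signs opposite to those of $b$ gives $\ell(b)\ge cm^{-a_n(T+2)}e^{\lambda\|b\|_1}$. Hence $\ell(b)\le1$ implies $\|b\|_1\le C\lambda$.

By (9) and $\sum_{k\le J}w_k\to1$,

$$H(b)=(1+o(1))e^{-X_1^\top b}\quad\text{uniformly for }\|b\|_1\le C\lambda.$$

In particular $\ell(b)\ge e^{-C\lambda}$ whenever $\ell(b)\le1$.

For $k>J$ we have $\log k\ge\zeta\lambda^2$. So for a small fixed $c_1>0$ and all $v$ supported on $A$ with $\|v\|_1\le c_1\lambda$,

$$R(v)\le C\sum_{k>J}k^{-a_n+3c_1/\sqrt\zeta}\le e^{-c\lambda^2}.$$

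The function $R$ is log-convex, being a positive combination of exponentials of linear functions. Let $\ell(b)\le1$, $\|v\|_1\le c_1\lambda$, $0<\eta<1$ and $b'=(1-\eta)b+\eta v$. Then $R(b')\le\ell(b)^{1-\eta}R(v)^\eta$, and the preceding bounds give

$$H(b')\le(1+o(1))e^{C\eta\lambda}H(b),\qquad R(b')\le e^{-c\eta\lambda^2}\ell(b).\tag{11}$$

*Step 5: no selected variable can leave.* Let $\hat b=\beta^{(1)}$ and fix $j\in A$. Let $\tilde b$ minimize $\ell$ over vectors supported on $A\setminus\{j\}$. Both points have $\ell\le1$. Write $\mathbf 1_j$ for the $j$th coordinate vector. We apply (11) three times.

First, take $b=\hat b$, $v=0$ and $\eta=\lambda^{-3/2}$. Optimality gives $\ell(\hat b)\le(1+o(1))H(\hat b)+o(\ell(\hat b))$. So the first $J$ rows carry a fraction $1-o(1)$ of the weight at $\hat b$. By (9),

$$g_j(\hat b)\ge cL(\hat b).\tag{12}$$

Second, take $b=\tilde b$, $v=0$ and $\eta=\lambda^{-3/2}$. For fixed $s>0$, put $b''=b'+s\operatorname{sgn}(X_{1j})\mathbf 1_j$. Then $H(b'')\le(1+o(1))e^{-cs}\ell(\tilde b)$.

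The vector $b'$ is determined by the other selected columns. By (10), on the event (9) the conditional mean of $R(b'')$ is at most $C_sR(b')$. So with high probability $R(b'')\le\lambda R(b')\le\lambda e^{-c\sqrt\lambda}\ell(\tilde b)$. Therefore, for each fixed $s$, with high probability

$$\ell(\hat b)\le(e^{-cs}+o(1))\,\ell(\tilde b).\tag{13}$$

Third, suppose that $|\hat b_j|\le M$ for a fixed $M$. Take $b=\hat b$, $\eta=M/(c_1\lambda)$ and $v=-(1-\eta)\eta^{-1}\hat b_j\mathbf 1_j$. Then $b'_j=0$, so (11) gives

$$\ell(\tilde b)\le(2e^{CM}+1)\,\ell(\hat b).$$

This contradicts (13) when $s$ is large enough. Hence $\min_{j\in A}|\hat b_j|\to\infty$ in probability.

At $\hat b$ we have $d_j=0$ for $j\in A$. By (12), with high probability every active criterion exceeds $\sqrt{L(\hat b)}$. By (4), no inactive criterion does. Thus $A^{(1)}=A$. ∎

### A.3 Proof of Theorem 3.3

For a set $A$ of $T$ null variables, let $W_A=[G,\mathbb X_A]$. This is an $n\times(T+1)$ standard Gaussian matrix. For $b$ supported on $A$,

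$$r(b)=\sqrt{B^2+\|b\|_2^2}\;W_Av+e\quad\text{for some unit vector }v.\tag{14}$$

By (F1) and union bounds, the following event $\mathcal E$ has high probability:

- $\|e\|_\infty\le\log p$ and $2+\|G\|_\infty\le\log p$;
- every $(T+1)\times(T+1)$ submatrix of every $W_A$ has operator norm at most $C\sqrt{T\log p}$.

On $\mathcal E$, the rows of $W_A$ have norm at most $C\sqrt{T\log p}$. Also, for every unit $v$, the $T+1$ largest moduli in $W_Av$ have mean at most $C\sqrt{\log p}$.

Put

$$N=2+\Big\lceil(1+\alpha)(T+1)\frac{\log(pB)}{\log B}\Big\rceil.$$

Then $N=o(T\log p)$, so $T<N<n$. The next lemma shows that no sparse null fit spreads the weight over more than $N$ rows. Write $w_{(k)}$ for the $k$th largest weight.

**Lemma A.3.** *Fix $C_1>0$. With high probability, at every $b$ supported on at most $T$ null variables, $w_{(N+1)}\le p^{-C_1}w_{(2)}$, and $t_i^2\ge1/2$ on the two heaviest rows.*

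**Proof.** It suffices to show that $|r|_{(2)}-|r|_{(N+1)}>(C_1+1)\log p$ for all such $b$. Put $\eta=(C_1+3)(\log p)/B$. If the inequality fails on $\mathcal E$, then (14) gives a pair $(A,v)$ with $|W_Av|_{(2)}-|W_Av|_{(N+1)}\le\eta$.

Replace $v$ by the nearest point of a net of mesh $\eta/(C\sqrt{T\log p})$. This changes each entry of $W_Av$ by at most $\eta$. The net point therefore satisfies

$$|W_Av|_{(2)}-|W_Av|_{(N+1)}\le3\eta,\qquad |W_Av|_{(N+1)}\le C\sqrt{\log p}.\tag{15}$$

By (F2), there are at most $(pB)^{(1+o(1))(T+1)}$ pairs of a set and a net point.

For a fixed pair, $W_Av$ is standard Gaussian. Given $|W_Av|_{(N+1)}=h$, the $N$ larger moduli form an i.i.d. sample from the normal tail above $h$. By (F4), each lies in $[h,h+3\eta]$ with probability at most $3\eta(h+1)$. Event (15) requires at least $N-1$ of them to do so. Its probability is at most

$$N(C\eta\sqrt{\log p})^{N-1}=B^{-(1-o(1))(N-1)}\le(pB)^{-(1+\alpha-o(1))(T+1)}.$$

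A union bound finishes the proof. ∎

**Proof of parts (i) and (ii).** Let $K$ be the stated number of queries, rounded down, and put $\pi_0=4K(\log p)/p$.

Consider the *null run*, in which true variables are withheld from the replies. It agrees with the real run until the latter reveals a true variable. It is determined by the $\sigma$-field $\mathcal F$ generated by $G$, $e$, the null columns and the seed.

*Step 1: a level that a true variable must exceed.* For each query, let $\theta$ be the level that the chosen score of an independent standard Gaussian column exceeds with probability $\pi_0$. This score has a continuous law, because almost surely $r(b)\ne0$ for all $T$-sparse null $b$.

We count possible histories, as in sample compression (Littlestone & Warmuth, 1986). Fix a sequence of fewer than $K$ null indices. The query that would follow these replies depends only on $y$, the seed and those columns. At least $p/2$ other null columns are independent of it. The probability that none of them scores above $\theta$ is at most $e^{-\pi_0p/2}=p^{-2K}$.

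There are at most $p^K$ sequences. So with high probability each of the first $K$ replies of the null run scores above its level $\theta$.

Each true column can be written as

$$X^j=\sqrt{1-1/q}\,(\xi+\mu),\qquad \mu=\pm G/\sqrt{q-1},$$

where $\xi$ is standard Gaussian and independent of $\mathcal F$. Its score is at most that of $\xi+\mu$.

The columns scoring above $\theta$ form a set $\mathcal C\cup(-\mathcal C)$. For the gradient score, $\mathcal C=\{x:\langle t,x\rangle_w>\theta\}$. For the Newton score, $\mathcal C=\mathcal C_\delta$ with $\delta=\|t\|_w^2-\theta^2$. It therefore suffices to prove

$$P(\xi+\mu\in\mathcal C\mid\mathcal F)=o\big(1/(qK)\big)\tag{16}$$

on an $\mathcal F$-measurable event of high probability, uniformly over the queries of the null run and both signs of $\mu$.

*Step 2: removing the light rows.* Work on $\mathcal E$ and the event of Lemma A.3, with $C_1$ so large that $4n^3p^{2-C_1}<p^{-2}$. Let $I$ index the $N$ heaviest rows at the query. We claim that

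$$\mathcal C+v\subseteq\mathcal C\quad\text{whenever }v_I=n^{-1/2}t_I\text{ and }\|v_{I^c}\|_2\le np.\tag{17}$$

For such $v$,

$$\|t-\sqrt n\,v\|_w^2\le4n^3p^2w_{(N+1)}<w_{(2)}/p^2<\|t\|_w^2.$$

Hence $\langle t,v\rangle_w>0$, which proves (17) for the gradient score.

For the Newton score, (7) gives $D(\xi)\ge w_{(2)}\sin^2U$ for a uniformly distributed angle $U$. Thus $\pi_0\le\sqrt{\delta/w_{(2)}}$, and so $\delta\ge w_{(2)}/p^2$. It follows that $v\in\mathcal C_\delta$. A convex cone is closed under addition, which proves (17).

*Step 3: part (i).* On $\mathcal E$ we have $\|\mu\|_2\le\sqrt n\log p\le np/2$. By (17), $\xi+\mu\in\mathcal C$ implies $\xi+\mu'\in\mathcal C$, where $\mu'_I=\mu_I+n^{-1/2}t_I$ and $\mu'_{I^c}=0$. The Neyman–Pearson lemma gives

$$P(\xi+\mu\in\mathcal C\mid\mathcal F)\le\bar\Phi\big(\bar\Phi^{-1}(\pi_0)-\|\mu_I\|_2-1\big).\tag{18}$$

Put $h=2\log(n/T)$, which tends to infinity. Since $E(G_1^2-h)_+\le2T/n$, uniformly over sets $I$ of size $N$,

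$$\sum_{i\in I}G_i^2\le Nh+\sum_{i=1}^n(G_i^2-h)_+=(1+o_P(1))Nh.$$

As $q\to\infty$, condition (5) yields $\|\mu_I\|_2^2\le2(1-\alpha^2+o_P(1))\log p$.

Put $c_\alpha=\alpha^4/16$. Then $\bar\Phi^{-1}(\pi_0)^2=2(1-c_\alpha+o(1))\log p$ and $\sqrt{1-c_\alpha}-\sqrt{1-\alpha^2}\ge15\alpha^2/32$. So with high probability the bound in (18) is at most $p^{-\alpha^4/5}$. Since $qK=p^{\alpha^4/16+o(1)}$, this proves (16).

*Step 4: part (ii).* Put $\Lambda=\log p$ and define

$$x'_I=(\xi+\mu)_I/\Lambda+n^{-1/2}t_I,\qquad x'_{I^c}=\xi_{I^c}.$$

Here $\mathcal C$ is a cone, so $\xi+\mu\in\mathcal C$ implies $(\xi+\mu)/\Lambda\in\mathcal C$. By (17), this implies $x'\in\mathcal C$ unless $\|\xi\|_2>np/2$. The latter event has probability at most $1/p$.

Given $\mathcal F$, the entries of $x'$ are independent. Those in $I$ are normal with variance $\Lambda^{-2}$ and mean in $[-2,2]$, so each has density at most $e^4\Lambda\phi$. Therefore

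$$P(\xi+\mu\in\mathcal C\mid\mathcal F)\le(e^4\Lambda)^N\pi_0+1/p.$$

The hypothesis gives $N\log\Lambda=o(\log p)$. Multiplying the bound by $qK$ gives $p^{-\alpha+o(1)}$, which proves (16). ∎

**Proof of part (iii).** Use the gradient score. Query $b=0$ exactly $T$ times, and let $A$ be the revealed set. Then query a vector $b$ that minimizes $\|r(b)\|_\infty$ over vectors supported on $A$, chosen as a vertex solution of this linear program. At least $T+1$ residuals then have maximal modulus, so $\max_iw_i\le1/(T+1)$.

It suffices to show that, at the last query of the null run, a true variable outscores all unrevealed null variables. Note that $\log n\asymp\log p$ and $\log n=o(B)$.

For fixed $\epsilon\in(0,1)$ and a fixed pair $(A,v)$,

$$P\big(\|W_Av\|_\infty\le(1-\epsilon)\sqrt{2\log n}\big)\le\exp(-n^c).$$

A net of mesh $1/(C\sqrt{T\log p})$ gives only $\exp(n^{o(1)})$ pairs. Using $\mathcal E$, we obtain $\|W_Av\|_\infty\ge(1-o_P(1))\sqrt{2\log n}$ uniformly in $(A,v)$.

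On the other hand, $\|r(b)\|_\infty\le\|Z\|_\infty\le(1+o_P(1))B\sqrt{2\log n}$. By (14),

$$\|b\|_2=o_P(B),\qquad \|r(b)\|_\infty=(1+o_P(1))B\sqrt{2\log n}.$$

Convexity of $r\mapsto\log\sum_i\cosh r_i$ gives $\langle t,r\rangle_w\ge\|r\|_\infty-\log(2n)$. The bound on the weights and $\mathcal E$ give $|\langle t,\mathbb Xb\rangle_w|\le C\|b\|_2\sqrt{\log p}$. Since $BG=r-e+\mathbb Xb$,

$$\langle t,G\rangle_w\ge(1-o_P(1))\sqrt{2\log n}.$$

Put $\varsigma^2=\sum_iw_i^2t_i^2\le1/T$. The score of a fixed true variable, divided by $\varsigma$, is at least

$$(1-o_P(1))\sqrt{2(T/q)\log n}-O_P(1)\ge(1-o_P(1))\sqrt{2(1+\alpha)\log p}.$$

Given $y$ and the first $T$ replies, each unrevealed null column is Gaussian conditioned to score below the $T$th reply at $b=0$. With high probability this conditioning event has probability at least $1/2$. A union bound then shows that all unrevealed null scores at the last query are at most $(1+o_P(1))\,\varsigma\sqrt{2\log p}$. Hence a true variable is revealed. ∎
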